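# Long-range order in random $q$-colourings of $\mathbb Z^d$ for large $q\le(2-\epsilon)d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a uniformly random proper $q$-colouring of a large even torus in dimension $d$, which has degree $\Delta=2d$. We show that if $\Delta\ge(1+\epsilon)q$, and $q$ is large in terms of $\epsilon$, then with high probability every colour prefers one of the two sublattices. Its two frequencies are close to $(1\pm m)/q$, where $m$ is the positive root of $m=\tanh(m\Delta/q)$. Long-range order was previously known only for $d$ of order at least $q^{10}$. The condition on $\Delta/q$ is asymptotically best possible. In the same range we obtain multiple Gibbs measures of maximal entropy on $\mathbb Z^d$, and slow mixing of the Glauber dynamics.

## 1 Introduction

A random proper $q$-colouring of a graph of maximum degree $\Delta$ is easy to generate when $q/\Delta$ is large. Dyer and Frieze [7] lowered the required ratio, for graphs of large girth and degree, by estimating the number of colours unused in the neighbourhood of a vertex. They compared this number with the outcome of an experiment in which the neighbours choose independently. Mizgerd [14] has now shown that the Glauber dynamics has relaxation time at most $Cn\Delta^C$ on every $n$-vertex graph, provided $q\ge\Delta+2$.

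For $q<\Delta$ the colours can separate, so that each prefers one side of a bipartite graph. This happens on the regular tree (Brightwell and Winkler [5]) and on random regular bipartite graphs (Galanis, Štefankovič and Vigoda [9]). The corresponding question for $\mathbb Z^d$ goes back to Berker and Kadanoff [2] and Kotecký [13]. Long-range order for $q=3$ and large $d$ was proved by Peled [16] and by Galvin, Kahn, Randall and Sorkin [10]. For general $q$ the best result we know is that of Peled and Spinka [17], which applies when $d\ge Cq^{10}\ln^3q$. In this paper we show that the experiment of [7] locates the transition on $\mathbb Z^d$ asymptotically, and also gives the size of the bias.

Let $V=\mathbb Z_L^d$ be the nearest-neighbour torus, with $L$ even. Write $\Delta=2d$ and $n=L^d=2N$, and let $\mathcal E,\mathcal O$ be the sets of even and odd vertices. Let $f_{\mathcal E}(c)$ and $f_{\mathcal O}(c)$ be the proportions of these sets which receive colour $c\in[q]$. We prove

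**Theorem 1.1** *For all $\epsilon,\delta>0$ there is a $q_0$ with the following property. Suppose $q\ge q_0$ and $\alpha=\Delta/q\ge1+\epsilon$, and let $m$ be the positive root of $m=\tanh(\alpha m)$. Let $L$ be even and sufficiently large in terms of $q,d$. Then, with probability at least $1-\exp(-L^{d-1}/d^{53})$, a uniformly random proper $q$-colouring of $\mathbb Z_L^d$ has signs $s_c=\pm1$ such that*
$$|qf_{\mathcal E}(c)-(1+s_cm)|\le\delta,\qquad |qf_{\mathcal O}(c)-(1-s_cm)|\le\delta\qquad(c\in[q]).$$

If $q\ge\Delta+2$, the bound of [14] shows that $Nf_{\mathcal E}(c)$ has variance $O(n)$ for fixed $d$. So $f_{\mathcal E}(c)\to1/q$ in probability as $L\to\infty$. Thus the dimension at which order appears is $(\frac12+o(1))q$. For each $3\le q<q_0$, order in high dimension is given by [17].

**Gibbs measures and dynamics:** A distribution on colourings of $\mathbb Z^d$ is a *Gibbs measure* if it is uniform on the proper colourings of each finite set, given the colours outside. For $q\le d+1$, frozen colourings give trivial examples [1], so the interest is in measures of maximal entropy per vertex.

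**Theorem 1.2** *Assume the hypotheses of Theorem 1.1, with $\delta<m$.*

*(a) There is an integer $r$, with $|2r-q|\le\delta q/m$, such that each $s\in\{\pm1\}^q$ with $r$ positive entries has a Gibbs measure $\mu_s$ on $\mathbb Z^d$ with the following properties. It is invariant under even translations, it has maximal entropy, and $|q\mu_s(\sigma_0=c)-(1+s_cm)|\le\delta$ for all $c$.*

*(b) Run the Glauber dynamics on $\mathbb Z_L^d$ for $\exp(L^{d-1}/d^{54})$ steps from a uniformly random colouring. With probability tending to $1$ as $L\to\infty$, none of the signs $s_c$ changes.*

Unlike [17], we do not determine $r$ exactly or classify all measures of maximal entropy.

The difficulty is one of precision. The experiment determines the entropy per vertex only to within $o(1)$. A single colour contributes about $1/q$, and a flat interface in one colour costs far less again. Biskup and Chayes [3] pass from mean-field calculations to $\mathbb Z^d$ by infrared bounds, but these use reflection positivity through edges, which colourings lack. We use reflections through vertices, including diagonal ones, to magnify a sparse perturbation until the crude estimate can detect it (Lemma 3.1). We do this twice: first to isolate one colour class, and then to control its local averages.

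Lemma 3.1 combines the chessboard estimate [8] with an affine version of the folding argument of Conlon and Lee [6]. Section 4 uses the entropy method of Kahn [12] and a variant of the pinning argument of [15, 18]. Hadas and Peled [11] recently used chessboard estimates for the hard-core model in high dimension, and Yang [20] used hidden hard-core models to analyse colourings with $q>\Delta$.

## 2 Basic Model

It suffices to prove Theorem 1.1 for all late terms of any sequence of pairs $(q,d)$ in which $q\to\infty$, $\alpha\ge1+\epsilon$, and $\alpha$ has a limit, possibly infinite. Asymptotic notation refers to such a sequence, and is uniform over even $L\ge L_0(q,d)$. Note that $m\ge m_0$ for some $m_0(\epsilon)>0$. We write $\operatorname{av}$ for a uniform average, $H$ for entropy and $\mathcal N(v)$ for the neighbourhood of $v$.

Define
$$y_\pm=e^{-\alpha(1\mp m)},\qquad \lambda=\frac2{q(y_++y_-)},\qquad \Lambda=\lambda\Delta,\qquad \varphi(y)=y\ln y-y+1 .$$
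The equation for $m$ gives $y_+/y_-=(1+m)/(1-m)$. Concavity of $\tanh$ gives $\alpha(1-m^2)<1$, so $y_+>1/e$. Hence
$$\lambda y_\pm=\frac{1\pm m}q,\qquad e^{-\Lambda y_\pm}=y_\mp,\qquad 1<\lambda q<2e. \tag{1}$$
Using (1), we may also define
$$\psi^*=y_--\varphi(y_+)=y_+-\varphi(y_-),\qquad M=\alpha(1-m^2)-2\ln\lambda=\lambda q(1+\psi^*)-2-2\ln\lambda .$$

For $B\subseteq V$, let $Z(B)$ be the number of proper $(q-1)$-colourings of $V\setminus B$. The number of proper $q$-colourings of $V$ is $Z_q=\sum_IZ(I)$, summed over independent sets $I$.

**Experiment.** Let $q'$ be the largest even integer not exceeding $q-2$. Give $q'/2$ colours probability $(1+m)/q'$ each, and another $q'/2$ colours probability $(1-m)/q'$ each. Make $\Delta$ independent choices from this distribution $p$, and let $D$ be the number of colours in $[q-1]$ which are never chosen.

**Lemma 2.1** $\ln Z(\emptyset)\ge N(M-o(1))$.

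**Proof:** Colour $\mathcal E$ independently from $p$, and give each odd vertex a uniformly random available colour. This is possible since $D\ge1$. The entropy of the result is $N(H(p)+\mathbf E\ln D)$. By (1),
$$H(p)=\alpha(1-m^2)-\ln\lambda+o(1),\qquad \mathbf E D=\sum_c(1-p(c))^\Delta=\frac{1+o(1)}\lambda .$$
The events that two given colours are unchosen are negatively correlated, so $\operatorname{Var}D\le\mathbf ED$. Thus $D\ge(1-q^{-1/4})\mathbf ED$ with probability $1-O(q^{-1/2})$, and $\mathbf E\ln D\ge-\ln\lambda-o(1)$. □

The matching upper bound will reduce to a function of one variable. Let
$$\omega=\lfloor(\ln q)^{1/7}\rfloor,\qquad \Lambda'=\min\{\Lambda,\omega\},\qquad \psi(y)=e^{-\Lambda'y}-\varphi(y)\quad(y\ge0).$$

**Lemma 2.2** *We have $\max\psi=\psi^*+o(1)$. If $Y\ge0$ is random and $\mathbf E\psi(Y)\ge\psi^*-o(1)$, there is a random sign $s$ such that $\mathbf E|Y-y_s|+\mathbf E|e^{-\Lambda'Y}-y_{-s}|=o(1)$.*

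**Proof:** Suppose first that $\alpha$ has a finite limit, so eventually $\Lambda'=\Lambda$. By (1), $\psi'(y_\pm)=0$ and $\psi(y_\pm)=\psi^*$. So there is a third critical point between $y_-$ and $y_+$. Now $\psi''(y)=\Lambda^2e^{-\Lambda y}-1/y$ has at most two zeros, and is negative near $0$ and $\infty$. Hence $y_\pm$ are the only maximisers. The same holds for the limit of $\psi$, and the convergence is locally uniform.

If $\alpha\to\infty$, then $y_+\to1$, $y_-\to0$, $\psi^*\to0$ and $\Lambda'\to\infty$. For $y\le\Lambda'^{-1/2}$ we have $\psi(y)=e^{-\Lambda'y}-1+o(1)$. For larger $y$ we have $e^{-\Lambda'y}=o(1)$ and $\psi(y)=-\varphi(y)+o(1)$.

In both cases the first claim follows, and the second holds in probability. Since $\psi(y)\le3-y$ and $\max\psi\ge0$, we also have $\mathbf E(Y-3)^+=o(1)$. So it holds in mean. □

For a random subset $S$ of $W\in\{\mathcal E,V\}$, define $K(S)$ so that $\lambda NK(S)$ is the relative entropy of $S$ with respect to the product measure of density $\lambda$ on $W$. The relative entropy $\kappa(p)$ of a single indicator of mean $p$ is $\lambda\varphi(p/\lambda)+(1-\lambda)\varphi(\frac{1-p}{1-\lambda})$. Since $0\le\varphi(y)\le(y-1)^2$,
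$$\lambda\varphi(p/\lambda)\le\kappa(p)\le\lambda\varphi(p/\lambda)+2(p-\lambda)^2. \tag{2}$$
We will often use the fact that relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.

**Lemma 2.3** *We have $\mathbf E|S|\le(K(S)+4)\lambda N$. For any $z\ne0$,*
$$\sum_u\Pr(u,u+z\in S)=O\big((1+K(S))\lambda N/\ln q\big).$$

**Proof:** The first claim follows from (2) and $y\le\varphi(y)+2$. For the second, split the pairs $\{u,u+z\}$ into three matchings. Let $X$ count the pairs of one matching which lie inside $S$. Under the product measure, $\lambda^{-X}$ has mean at most $(1+\lambda)^N$. The variational formula for relative entropy therefore gives $\ln(1/\lambda)\,\mathbf EX\le(K(S)+1)\lambda N$. □

## 3 Reflections

In this section $d$ is fixed. Partition the coordinates into $k$ groups $C_1,\dots,C_k$, as equally as possible. The *class* $a\in\{0,1\}^k$ of a lattice point records the parity of its coordinate sum in each group.

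A *mirror* is a hyperplane $x_i=t$, or $x_i\pm x_j=t$ with $i\ne j$ in the same group, where $t\in\mathbb Z$. Reflection in a mirror preserves $\mathbb Z^d$, preserves classes, and permutes the mirrors. The mirrors cut $\mathbb R^d$ into open *alcoves*.

For $x$ in an alcove, let $v_a(x)$ be the nearest lattice point of class $a$. To find it, in each group we round every coordinate to the nearest integer, except the one furthest from $\mathbb Z$. That one is rounded up or down according to the required parity. Thus the $2^k$ points $v_a(x)$ form a $k$-dimensional unit cube with one direction from each group. We call it the *cell* of $x$. We will use the following facts.

- The map $v_a$ is constant on alcoves and commutes with the reflections.
- The cell of $x$ lies in the closure of the alcove of $x$. Otherwise, reflection in a separating mirror would give a nearer point of the same class.
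- By symmetry, each cell comes from a set of points $x$ of volume $\prod_i|C_i|^{-1}$.

Let $\Sigma$ be a finite alphabet. For a configuration $\sigma$ with values in $\Sigma$, write $\sigma[x]=(\sigma_{v_a(x)})_a$. A *label* is a function $g:\Sigma^{\{0,1\}^k}\to[-\infty,\infty)$. Fix a finite set of labels. A *pattern* $P$ assigns one of them to each alcove, and $P_x$ denotes the label at $x$. On the torus, put
$$Z_L(P)=\sum_{\sigma\in\Sigma^V}\exp\int P_x(\sigma[x])\,dx,\qquad p_L(P)=\frac{\ln Z_L(P)}n,$$
where the integral is over $(\mathbb R/L\mathbb Z)^d$. We identify a label $g$ with the constant pattern, and assume that each $p_L(g)$ is bounded below as $L\to\infty$.

**Lemma 3.1** *There are numbers $\epsilon_L$, tending to $0$ as $L\to\infty$, such that every pattern $P$ on the torus satisfies*
$$\ln Z_L(P)\le\int p_L(P_x)\,dx+\epsilon_L\,b(P),$$
*where $b(P)$ is the number of $d$-dimensional unit cubes on which $P$ is not constant.*

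**Proof:** Call a pattern *symmetric* if it is invariant under reflection in all the mirrors $x_i=t$. There are finitely many such patterns. For a unit cube $Q$, let $P^Q$ be the symmetric pattern which agrees with $P$ on $Q$.

We use the chessboard estimate [8] for counting measure and reflections through vertices. It states that, if each $F_Q\ge0$ depends only on the vertices of $Q$, then $\sum_\sigma\prod_QF_Q$ is at most the geometric mean, over $Q$, of the sums obtained by reflecting $F_Q$ into every cube. Hence
$$\ln Z_L(P)\le\sum_Qp_L(P^Q). \tag{3}$$

Now let $P$ be any periodic pattern on $\mathbb R^d$. For a finite union $W$ of closed alcoves, define $Z(W,P)$ by integrating over $W$ and summing over configurations on $W\cap\mathbb Z^d$. This is at most $e^{O(\operatorname{vol}W)}$, and is submultiplicative over sets with disjoint interiors. By the usual tiling argument, $\ln Z(W,P)/\operatorname{vol}W$ has a limit $p(P)$ along boxes whose sides tend to infinity. The limit is the same for straight and tilted boxes.

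If $P$ is symmetric then $p_L(P)\to p(P)$. For the upper bound, cut the torus open. For the lower bound, fix the heaviest boundary configuration of $[0,L/2]^d$, and reflect it onto all $2^d$ such boxes in the torus. In view of (3), it therefore suffices to prove
$$p(P)\le\operatorname{av}_xp(P_x) \tag{4}$$
for periodic $P$. By subtracting a constant from each label we may assume that every $p(g)=0$. We must show that $p(P)\le0$.

A family of parallel mirrors cuts space into slabs, indexed by $t\in\mathbb Z$. Let $F_t$ be the *fold* which maps $\mathbb R^d$ onto slab $t$ by repeated reflection in this family. We claim that
$$p(P)\le\operatorname{av}_t\,p(P\circ F_t), \tag{5}$$
where $t$ runs over a period.

Consider the family $x_i-x_j\in\mathbb Z$; the other families are handled in the same way. Let $A$ be even, and let $W$ be the box in which $x_i-x_j$, $x_i+x_j$ and the remaining coordinates all lie in $[0,A]$. Each lattice point lies on a mirror of the family, and each cell of a point in a slab lies on the two walls of that slab. So $Z(W,P)$ is the sum of the entries of a product $T_0\cdots T_{A-1}$ of nonnegative transfer matrices. These are periodic in $t$ and have dimensions $e^{O(A^{d-1})}$. Hence, in the Euclidean operator norm,
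$$Z(W,P)\le e^{O(A^{d-1})}\prod_t\|T_t\|.$$
Also $\|T_t\|^A\le\operatorname{tr}(T_tT_t^{\mathsf T})^{A/2}$. Reflecting a slab transposes its matrix, so this trace is at most the partition function of $P\circ F_t$ on a box of the same shape. Letting $A\to\infty$ proves (5).

Applying (5) in each coordinate direction bounds $p(P)$ by an average over symmetric patterns. So $p$ attains its maximum over all periodic patterns, say at $P^*$. By (5), every fold of a maximiser is again a maximiser.

Fix a point $x_0$ in an alcove. In each family take the fold onto the slab containing $x_0$, and let $F$ be the composition of these folds. A fold which moves a point brings it strictly closer to $x_0$, and the orbits of the reflection group are discrete. So iterating $F$ eventually takes any alcove to the alcove of $x_0$. Let $G$ be the composition of the coordinate folds, which maps $\mathbb R^d$ into one unit cube. This cube contains finitely many alcoves, so $P^*\circ F^j\circ G$ is constant for large $j$. It is also a maximiser, so the maximum is $0$. □

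## 4 Upper bounding the number of unused colours

For a random set $S\subseteq\mathcal E$, let
$$U(S)=\operatorname{av}_{v\in\mathcal O}\Pr(\mathcal N(v)\cap S=\emptyset).$$
We show that, after a small part of $S$ is revealed, $U(S)$ can be bounded as if the neighbours chose independently.

**Lemma 4.1** *Let $K=K(S)$. There are random variables $Y_u\ge0$ $(u\in\mathcal E)$ with the following properties, where $\bar Y_v=\operatorname{av}_{u\in\mathcal N(v)}Y_u$. The error terms are uniform in $S$.*

*(a) $\lambda\mathbf EY_u=(1-\gamma)\Pr(u\in S)$, where $\gamma=o(1)$ does not depend on $u$.*

*(b) $\operatorname{av}_u\mathbf E\varphi(Y_u)\le K+o(1)$.*

*(c) $U(S)\le\operatorname{av}_v\mathbf Ee^{-\Lambda'\bar Y_v}+o(1+K)$.*

*(d) If $B\subseteq\mathcal E$, $|B|\ge q^2$ and $\pi=|S\cap B|/(\lambda|B|)$, then $\mathbf E|\pi-\operatorname{av}_{u\in B}Y_u|=o(1+\mathbf E\pi)$.*

**Proof:** Let $R=\omega^4$, $j=\omega^5$ and $\eta=1/j$. We choose sets $T_0,\dots,T_R\subseteq V$, independently of each other and of $S$. The set $T_0$ contains each vertex independently with probability $\eta$. For $i\ge1$, choose a uniformly random set $J_i$ of $j$ coordinates, and mark each point of $\mathbb Z_L^{J_i}$ independently with probability $\eta$. Then $T_i$ is the set of vertices whose projection is marked.

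Put $W_i=T_0\cup\dots\cup T_i$, so each vertex lies in $W_R$ with probability $O(1/\omega)$. Let $\mathcal F_i$ be generated by the choices in rounds $0,\dots,i$ and by $S\cap W_i$. Let $X_u$ be the indicator of $u\in S$, and $Y_u^i=\mathbf E[X_u\mid\mathcal F_i]/\lambda$. By the chain rule and (2),
$$\operatorname{av}_u\mathbf E\big[1_{u\notin W_i}\varphi(Y^i_u)\big]\le K. \tag{6}$$

Given the choices in all rounds, $Y_u^i$ is a martingale in $i$. So $\operatorname{av}_u\mathbf E[1_{u\notin W_R}\varphi(Y_u^i)]$ increases with $i$ and lies in $[0,K]$. For some $i<R$ its increment satisfies
$$\operatorname{av}_u\mathbf E\big[1_{u\notin W_R}Y_u^{i+1}\ln(Y_u^{i+1}/Y_u^i)\big]\le K/R .$$
Apply Pinsker's inequality, bounding the total mass by Lemma 2.3. The rounds after $i+1$ are independent of $\mathcal F_{i+1}$ and miss $u$ with probability at least $\frac12$. So
$$\operatorname{av}_u\mathbf E\big[1_{u\notin W_{i+1}}|Y_u^{i+1}-Y_u^i|\big]=O\big((1+K)/\omega^2\big). \tag{7}$$
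Fix this $i$ and let $Y_u=1_{u\notin W_i}Y_u^i$. Then (a) is immediate, and (b) follows from (6).

For (d), the estimate $\hat\pi=|S\cap B\cap T_0|/(\eta\lambda|B|)$ is $\mathcal F_i$-measurable, and $\mathbf E(\hat\pi-\pi)^2\le\mathbf E\pi/(\eta\lambda|B|)$. Hence
$$\mathbf E\big|\pi-\mathbf E[\pi\mid\mathcal F_i]\big|\le2\mathbf E|\pi-\hat\pi|=o(1+\mathbf E\pi).$$
Also $\mathbf E[\pi\mid\mathcal F_i]-\operatorname{av}_BY_u$ is nonnegative, with mean $\gamma\mathbf E\pi$. This proves (d).

For (c), let $\theta=\Lambda'/\Lambda\le1$, and order each neighbourhood. For $u\in\mathcal N(v)$, let $\Pi_{uv}$ be the product of $1-\theta X_w$ over the $w\in\mathcal N(v)\setminus W_i$ preceding $u$. Let $e_{uv}$ be the positive part of $-\operatorname{Cov}(X_u,\Pi_{uv}\mid\mathcal F_i)$, which vanishes if $u\in W_i$. Multiplying in one factor at a time gives
$$\Pr(\mathcal N(v)\cap S=\emptyset\mid\mathcal F_i)\le\mathbf E\Big[\prod_{u\in\mathcal N(v)\setminus W_i}(1-\theta X_u)\,\Big|\,\mathcal F_i\Big]\le e^{-\Lambda'\bar Y_v}+\theta\sum_{u\in\mathcal N(v)}e_{uv}. \tag{8}$$

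Fix choices for round $i+1$ in which $u\notin T_{i+1}$ and $v\in T_{i+1}$. Every neighbour of $v$ in a direction outside $J_{i+1}$ then lies in $T_{i+1}$. Let $\Pi'$ be $\Pi_{uv}$ without the factors whose directions are in $J_{i+1}$. Then $\Pi'$ is $\mathcal F_{i+1}$-measurable, and $0\le\Pi'-\Pi_{uv}\le\sum_wX_w$. Here $w$ runs over the fewer than $2j$ neighbours of $v$, other than $u$, in those directions. Conditionally on these choices and on $\mathcal F_i$, it follows that
$$e_{uv}\le\lambda\,\mathbf E\big[1_{u\notin W_{i+1}}|Y_u^{i+1}-Y_u^i|\big]+\sum_w\mathbf E[X_uX_w].$$

For a given $u$, the probability that $u\notin T_{i+1}$ but some neighbour lies in $T_{i+1}$ is $(1-\eta)(1-(1-\eta)^{2j})\ge\frac12$. On this event, choose such a neighbour $v$ uniformly. By symmetry $v$ is uniform in $\mathcal N(u)$. It is independent of $S$ and $\mathcal F_i$, and the law of the offsets $w-u$ does not depend on $u$. Averaging over round $i+1$ and over $u$, and using (7) and Lemma 2.3, we obtain
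$$\operatorname{av}_{uv}\mathbf Ee_{uv}=\lambda(1+K)\,O\big(\omega^{-2}+\omega^5/\ln q\big).$$
Since $\theta\Delta\lambda\le\omega$ and $\omega^7\le\ln q$, (c) follows from (8). □

Now take a uniformly random $(q-1)$-colouring $\sigma$ of $V\setminus B$, where $B\subseteq\mathcal E$. Let $D_v$ be the number of colours unused in $\mathcal N(v)$, and let $\beta_v=|\mathcal N(v)\setminus B|/\Delta$. Put $\chi(z)=z-1-\ln z\ge0$.

**Lemma 4.2** *If $\beta_v\ge\frac13$ for all $v\in\mathcal O$, then*
$$\ln Z(B)+\sum_{v\in\mathcal O}\mathbf E\chi(\lambda D_v)\le NM+|B|\big(\ln\lambda+\max_v(1-\beta_v)\big)+o(N).$$

**Proof:** Let $Nh$ be the entropy of $\sigma$ on $\mathcal E\setminus B$, and let $\bar\beta=\operatorname{av}_{v\in\mathcal O}\beta_v=1-|B|/N$. Then
$$\ln Z(B)=Nh+\sum_{v\in\mathcal O}\mathbf E\ln D_v. \tag{9}$$
Using disjoint sets of colours on the two sides gives $Z(B)\ge\lfloor(q-1)/2\rfloor^{n-|B|}$. So $h\ge\bar\beta\ln q-O(1)$.

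Order $\mathcal E\setminus B$, and let $p_u$ be the law of $\sigma_u$ given the earlier colours. Since $H(p)\le\ln2+(1-\max_cp(c))\ln q$, we have $\operatorname{av}_u\mathbf E\max_cp_u(c)=o(1)$. Let $S_c$ be the set of even vertices of colour $c$, and put $p_u=0$ for $u\in B$. The chain rule and convexity give $\lambda NK(S_c)\le\sum_u\mathbf E\kappa(p_u(c))$. By (2),
$$\lambda\sum_cK(S_c)\le-h-\bar\beta(1+\ln\lambda)+\lambda q+o(1)=O(1). \tag{10}$$

Apply Lemma 4.1 to $S_c$. By (a), $Y_u=0$ on $B$. So Jensen's inequality gives
$$\operatorname{av}_{u\in\mathcal N(v)}\varphi(Y_u)\ge1-\beta_v+\beta_v\varphi(\bar Y_v/\beta_v)=\varphi(\bar Y_v)-\bar Y_v\ln\beta_v .$$
Thus (b), (c) and Lemma 2.2 imply
$$U(S_c)-K(S_c)\le\psi^*+\operatorname{av}_v\mathbf E\bar Y_v\ln\beta_v+o(1+K(S_c)).$$
Multiply by $\lambda$ and sum over $c$. We have $\sum_cU(S_c)=\operatorname{av}_v\mathbf ED_v$, and by (a) the numbers $\lambda\mathbf E\bar Y_v$ sum to $\beta_v+o(1)$. Using (10),
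$$h+\lambda\operatorname{av}_v\mathbf ED_v\le\lambda q(1+\psi^*)-\bar\beta(1+\ln\lambda)+\operatorname{av}_v\beta_v\ln\beta_v+o(1).$$
Now substitute $\ln D_v=\lambda D_v-1-\ln\lambda-\chi(\lambda D_v)$ in (9). The left side of the lemma is then at most
$$NM+|B|\ln\lambda+\sum_{v\in\mathcal O}\varphi(\beta_v)+o(N).$$
Finally, $\varphi(\beta_v)\le(1-\beta_v)^2$ and $\sum_v(1-\beta_v)=|B|$. □

## 5 A single colour class

The error $o(N)$ in Lemma 4.2 may exceed the size of a colour class. We now use reflections to reduce it. For $I\subseteq V$, let $b_k(I)$ be the volume of the set of $x$ whose cell contains at least two vertices of $I$.

**Lemma 5.1** *For fixed $k\ge2$, uniformly over independent sets $I$,*
$$|I|(\ln\lambda-o(1))\le\ln\frac{Z(I)}{Z(\emptyset)}\le|I|(\ln\lambda+2/k)+b_k(I)+o(\lambda N).$$

**Proof:** Take a uniformly random $(q-1)$-colouring of $V$. Lemmas 2.1 and 4.2, with vertex transitivity, give $\mathbf E\chi(\lambda D_v)=o(1)$ for every $v$. By convexity, $\lambda\mathbf ED_v=1+o(1)$. Counting only the colourings of $V\setminus I$ which extend to $V$, we have $Z(I)/Z(\emptyset)\ge\mathbf E\prod_{v\in I}D_v^{-1}$. The lower bound follows from Jensen's inequality.

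For the upper bound let $\Sigma=[q-1]\cup\{*\}$. For $J\subseteq\{0,1\}^k$, define a label $g_J$ as follows. It is $0$ if the cell has $*$ exactly on the classes in $J$ and is properly coloured elsewhere, and it is $-\infty$ otherwise. Let $J(x)=\{a:v_a(x)\in I\}$. The pattern $P_x=g_{J(x)}$ has $Z_L(P)=Z(I)$, and $\int|J(x)|\,dx=2^k|I|$.

If $|J|=1$ then $Z_L(g_J)=Z(B)$, where $B$ is a whole class. By translation we may assume that $B$ is even. It has size $2^{-k}n$, and $1-\beta_v\le\lceil d/k\rceil/d$. Lemmas 2.1 and 4.2 give, for large $q$,
$$p_L(g_J)-p_L(g_\emptyset)\le2^{-k}(\ln\lambda+2/k).$$
If $|J|\ge2$, we use $p_L(g_J)\le(1-2^{-k}|J|)\ln q$, $p_L(g_\emptyset)\ge\ln q-1$ and $\lambda>1/q$ to get
$$p_L(g_J)-p_L(g_\emptyset)\le2^{-k}|J|\ln\lambda+1 .$$
Now apply Lemma 3.1, taking $L_0$ so large that $\epsilon_L=o(\lambda)$. □

**Lemma 5.2** *Let $\sigma$ be a random proper $q$-colouring with $H(\sigma)\ge\ln Z_q-o(\lambda N)$. Let $I$ be the set of vertices of any one given colour. Then $K(I)\le1-\psi^*+o(1)$.*

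**Proof:** By the definition of $K$, any random $I\subseteq V$ satisfies
$$H(I)+\mathbf E|I|\ln\lambda\le\lambda N(2-K(I)+o(1)), \tag{11}$$
with equality if $\mathbf E|I|=o(N)$.

Form a random independent set $I'$ as follows. Take each even vertex independently with probability $\lambda y_+$. Then take each odd vertex with no chosen neighbour independently with probability $\lambda$. By (1) and (2),
$$K(I')=\varphi(y_+)+1-(1-\lambda y_+)^\Delta+o(1)=1-\psi^*+o(1).$$
So (11) and the lower bound in Lemma 5.1 give
$$\ln Z_q\ge H(I')+\mathbf E\ln Z(I')\ge\ln Z(\emptyset)+\lambda N(1+\psi^*-o(1)).$$
On the other hand $H(\sigma)\le H(I)+\mathbf E\ln Z(I)$. By (11) and the upper bound in Lemma 5.1,
$$K(I)\le1-\psi^*+\frac{2\mathbf E|I|/k+\mathbf Eb_k(I)}{\lambda N}+o(1). \tag{12}$$

Let $\rho=\mathbf E|I|/(\lambda n)$, so $K(I)\ge2\varphi(\rho)$. Since $b_2(I)\le2|I|$, (12) with $k=2$ gives $K(I)=O(1+\rho)$. Thus $\rho$ and $K(I)$ are bounded. For any fixed $k$, Lemma 2.3 now gives $\mathbf Eb_k(I)=o(\lambda N)$, on summing over pairs of vertices in a cell. So (12) becomes $K(I)\le1-\psi^*+O(1/k)+o(1)$, and $k$ is arbitrary. □

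From now on $k=16$. Given $I$, define
$$\xi_v=q1_{v\in I}-1\quad(v\in\mathcal E),\qquad \xi_v=1-q1_{v\in I}\quad(v\in\mathcal O).$$
Let $B_1(z)$ be the set of vertices reached from $z$ by one step in each of the groups $C_1,\dots,C_8$. Define $B_2(z)$ in the same way from $C_9,\dots,C_{16}$. Each has size at least $(d/16)^8$. Let $A_i(z)$ be the average of $\xi$ over $B_i(z)$.

**Lemma 5.3** *Let $I$ be a random independent set with $K(I)\le1-\psi^*+o(1)$. Choose $x$ uniformly and independently of $I$, and write $\xi_a$ for $\xi_{v_a(x)}$. For all classes $a,b$, with $\bar a$ the class antipodal to $a$,*
$$\mathbf E\xi_a-\mathbf E\xi_b=o(1),\qquad|\mathbf E\xi_a|\le m+o(1),\qquad\mathbf E[\xi_a\xi_{\bar a}]\ge m^2-o(1).$$

**Proof:** Let $S=I\cap\mathcal E$, so $K(S)=O(1)$, and apply Lemma 4.1. For odd $v$ put $z_v=\Pr(v\in I\mid S)/\lambda$, which vanishes if $v$ has a neighbour in $S$. Define
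$$\begin{aligned}
e_1&=\operatorname{av}_v\mathbf E\big[1_{\mathcal N(v)\cap S=\emptyset}\,\varphi(z_v)\big],\\
e_2&=\operatorname{av}_u\mathbf E\varphi(Y_u)-\operatorname{av}_v\mathbf E\varphi(\bar Y_v),\\
e_3&=\operatorname{av}_v\mathbf Ee^{-\Lambda'\bar Y_v}-U(S).
\end{aligned}$$
Then $e_1,e_2\ge0$ and $e_3\ge-o(1)$. The chain rule, (2) and Lemma 4.1(b) give
$$K(I)\ge K(S)+1-U(S)+e_1\ge1-\operatorname{av}_v\mathbf E\psi(\bar Y_v)+e_1+e_2+e_3-o(1).$$
Hence each $e_i=o(1)$, and Lemma 2.2 applies to $\bar Y_v$ for uniformly random odd $v$. Let $s$ be the resulting sign.

The mean density of $I$ on $\mathcal E$ is $\lambda(\mathbf Ey_s+o(1))$. Since $e_1,e_3=o(1)$, its mean density on $\mathcal O$ is $\lambda(U(S)+o(1))=\lambda(\mathbf Ey_{-s}+o(1))$. By (1), the averages of $\mathbf E\xi_v$ over $\mathcal E$ and over $\mathcal O$ are both $m\mathbf Es+o(1)$.

Next, $e_2$ is the average over edges $uv$ of $\mathbf E[Y_u\ln(Y_u/\bar Y_v)]$. So Pinsker's inequality gives $\operatorname{av}_{uv}\mathbf E|Y_u-\bar Y_v|=o(1)$. Each edge of the random cell is uniform over a set containing a constant fraction of all edges. Following a path in the cell, we obtain
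$$\mathbf E|Y_{v_a(x)}-Y_{v_b(x)}|=o(1),\qquad\mathbf E\min_\pm|Y_{v_a(x)}-y_\pm|=o(1) \tag{13}$$
for even classes $a,b$. Thus all even classes have the same $\mathbf E\xi_a$, to within $o(1)$. Interchanging $\mathcal E$ and $\mathcal O$ gives the same for the odd classes. The first two claims follow.

For the third we may assume, by the same interchange, that $a$ is even. Let $b$ be the class which differs from $a$ in exactly the first eight places, and put $z=v_b(x)$. Given $z$, the vertices $v_a(x)$ and $v_{\bar a}(x)$ are independent and uniform in $B_1(z)$ and $B_2(z)$. So $\mathbf E[\xi_a\xi_{\bar a}]=\mathbf E[A_1(z)A_2(z)]$.

By Lemma 4.1(d), (13) and (1), there is a single random sign $s'$ with $\mathbf E|A_i(z)-ms'|=o(1)$ for $i=1,2$. The variables $1+A_i(z)$ are nonnegative. Truncating them at $2$ shows that
$$\mathbf E[(1+A_1(z))(1+A_2(z))]\ge\mathbf E(1+ms')^2-o(1).$$
Subtracting the constant and linear terms proves the claim. □

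## 6 Concentration

Let $\sigma$ now be a uniformly random proper $q$-colouring, and let $I$ be the class of one fixed colour. We may assume $\delta<m_0$. Put $\delta'=\delta m_0/20$. Call a vertex $z$ *bad* if one of the following $O(d)$ events occurs.

(a) $\pm(A_1(z)-A_1(z'))>\delta'$, for a choice of sign and of $z'\in\mathcal N(z)$.

(b) $\pm A_i(z)-m>\delta'$, for a choice of sign and of $i\in\{1,2\}$.

(c) $m^2-\operatorname{av}_{z'\in B_1(z)}A_1(z')A_2(z')>\delta'$.

Call a set of vertices *separated* if their pairwise graph distances exceed $32$.

**Lemma 6.1** *If $X$ is separated, the probability that all its vertices are bad is at most $e^{-d|X|}$.*

**Proof:** A *test* is a function of one of the following forms:

- $\xi_u-\xi_{u'}$, for an ordered edge $uu'$;
- $\pm\xi_u-m$, for a vertex $u$;
- $m^2-\xi_u\xi_{u'}$, for an ordered pair of antipodal vertices of a cell.

The *region* of a test $\tau$ is the set of $x$ whose cell contains its vertices. Its volume $w_\tau$ is $2^{k-1}/|C_i|$ for an edge in group $i$, $2^k$ for a vertex, and $\prod_i|C_i|^{-1}$ for an antipodal pair. Let $t=d^{-4}$. We claim that any set $\mathcal T$ of tests satisfies
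$$\mathbf E\exp\Big(t\sum_{\tau\in\mathcal T}w_\tau\tau\Big)\le\exp\Big(\tfrac12\delta't\sum_{\tau\in\mathcal T}w_\tau\Big). \tag{14}$$

Take $\Sigma=[q]$, and let $g_0$ be $0$ on properly coloured cells and $-\infty$ otherwise. Let $P_x$ be $g_0$ plus $t$ times the sum of those tests in $\mathcal T$ whose regions contain $x$. The left side of (14) is then $Z_L(P)/Z_L(g_0)$. A cell supports only $O(1)$ tests, so only $O(1)$ labels can occur.

Consider one such label $g=g_0+tg'$, where $g'$ is a sum of $\ell\ge1$ tests. Let $\nu$ be the distribution on colourings whose weights are given by the constant pattern $g$. Since $|g'|=O(q^2)$ and $q\le2d$,
$$H(\nu)\ge\ln Z_q-O(ntq^2)=\ln Z_q-o(\lambda N).$$
So Lemmas 5.2 and 5.3 apply to $\nu$. As $H(\nu)\le\ln Z_q$, they give
$$p_L(g)-p_L(g_0)\le t\operatorname{av}_x\mathbf E_\nu\,g'(\sigma[x])\le\tfrac14\delta't\ell .$$
By Lemma 3.1, the logarithm of the left side of (14) is at most $\frac14\delta't\sum w_\tau+\epsilon_L2^d|\mathcal T|$. Since each $w_\tau\ge d^{-16}$, this proves (14) if $L_0$ is large enough.

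Each event in (a)–(c) says that the average of certain distinct tests, all of the same weight, exceeds $\delta'$. In (c) the tests are distinct because a pair in $B_1(z')\times B_2(z')$ determines $z'$. In every case the total weight is at least $(d/16)^8/d$, and the tests involve only vertices within distance $16$ of $z$.

Choose one event at each $z\in X$. The corresponding sets of tests are disjoint. By (14) and Markov's inequality, all the chosen events occur with probability at most $\exp(-\Omega(d^3)|X|)$. There are $(O(d))^{|X|}$ choices, and the lemma follows. □

Call $z$ *good* if no vertex within distance $8$ of $z$ is bad.

**Lemma 6.2** *If $z$ is good then $\big||A_1(z)|-m\big|\le\delta/2$, and $A_1$ has the same sign at $z$ as at all its neighbours.*

**Proof:** Since (c) fails, some $z'\in B_1(z)$ has $A_1(z')A_2(z')\ge m^2-\delta'$. Since (b) fails at $z'$,
$$|A_1(z')|\ge\frac{m^2-\delta'}{m+\delta'}\ge m-\frac{2\delta'}m .$$
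Since (a) fails along a shortest path from $z$ to $z'$, we have $|A_1(z)|\ge m-10\delta'/m\ge m-\delta/2$. The other claims follow from the failure of (a) and (b) at $z$. □

## 7 Long-range order

We finish with a Peierls argument.

**Proof of Theorem 1.1:** Fix a colour, and use the notation of section 6. Choose a maximal separated set of bad vertices by some fixed rule. Every vertex which is not good lies within distance $40$ of this set. Join two of its members if their distance is at most $82$, and call the components *clusters*.

Delete the edges which wrap round the torus, leaving a box. Let $\Gamma$ be the set of remaining edges across which the sign of $A_1$ changes, counting $0$ as positive. By Lemma 6.2, no endpoint of such an edge is good. Join two edges of $\Gamma$ if they lie on a common unit square of the box, and call the components *contours*. Each contour lies within distance $40$ of a single cluster.

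A contour $\gamma$ meets each unit square in an even number of edges, and these squares generate the cycle space of the box. So $\gamma$ is the edge boundary, in the box, of a set $V_\gamma$ with $|V_\gamma|\le n/2$. The sign of $A_1$ is constant outside $\bigcup_\gamma V_\gamma$.

By the isoperimetric inequality of Bollobás and Leader [4], a set $W$ containing at most half of the box has at least $|W|^{1-1/d}$ boundary edges. Hence $|V_\gamma|\le|\gamma|\min\{L,|\gamma|\}$.

Call a vertex *exceptional* if it is not good or lies in some $V_\gamma$. There are at most $h=d^{50}$ vertices and edges, in total, within distance $40$ of any vertex. So the number of exceptional vertices is at most $hL\sum_Cw(C)$, where the sum is over clusters and
$$w(C)=|C|\min\{1,h|C|/L\}.$$

There are at most $nd^{90j}$ possible clusters of size $j$, by the standard bound on connected sets in a graph of bounded degree. Expand $\prod_C(1+(e^{w(C)}-1))$ and apply Lemma 6.1 to the union of the clusters in each term. Using $e^w-1\le we^w$,
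$$\ln\mathbf E\exp\sum_Cw(C)\le\sum_{j\ge1}nd^{90j}\,\frac{hj^2}L\,e^je^{-dj}\le e^{-d/2}L^{d-1}.$$
Thus the probability that more than $n/d^2$ vertices are exceptional is at most
$$\exp\big(-(d^{-52}-e^{-d/2})L^{d-1}\big). \tag{15}$$

Otherwise, there is a sign $s$ such that $|A_1(z)-sm|\le\delta/2$ for all but $n/d^2$ vertices $z$. Since $|A_1|\le q\le2d$ everywhere, the averages of $A_1$ over $\mathcal E$ and over $\mathcal O$ are both within $\delta$ of $sm$. These averages are $qf_{\mathcal E}(c)-1$ and $1-qf_{\mathcal O}(c)$. Summing (15) over the $q$ colours completes the proof. □

**Proof of Theorem 1.2:** For any colouring, let $s_c$ be the sign of $f_{\mathcal E}(c)-f_{\mathcal O}(c)$. Since $\delta<m$, this agrees with Theorem 1.1 whenever its conclusion holds. In that case, for large $L$, recolouring a bounded number of vertices cannot change $s$.

(a) Some vector $s$ has probability at least $2^{-q}$ for infinitely many $L$. By symmetry, so does every vector with the same number $r$ of positive entries. Since $\sum_cf_{\mathcal E}(c)=1$, we have $m|2r-q|\le\delta q$.

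Condition on such a vector $s$, and let $\mu_s$ be a subsequential weak limit. The conclusion of Theorem 1.1 still holds with probability tending to $1$. Hence $\mu_s$ is a Gibbs measure, by the preceding paragraph. It is invariant under even translations, and so has the stated marginals.

The conditioned colouring has entropy at least $\ln Z_q-q\ln2$. We saw in section 3 that $n^{-1}\ln Z_q\to p(g_0)$, the topological entropy of colourings of $\mathbb Z^d$. By subadditivity, $\mu_s$ has entropy at least $p(g_0)$ per vertex in every box of even side. So its entropy is maximal.

(b) The colouring is uniform at every step. By a union bound, with probability tending to $1$ the conclusion of Theorem 1.1 holds at all the steps considered. No step can then change $s$. □

## 8 Independent sets

The argument applies, with fewer steps, to the hard-core model, in which an independent set $I$ has probability proportional to $\lambda^{|I|}$. Suppose that $\lambda\Delta\ge e+\epsilon$, and that $\lambda$ is small in terms of $\epsilon$ and $\delta$.

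The function $\alpha(1+m)e^{\alpha(1-m)}$ is continuous. It tends to $e$ as $\alpha\downarrow1$, and to infinity with $\alpha$. So we can choose $\alpha$, bounded away from $1$, to make it equal to $\lambda\Delta$. With $q=\Delta/\alpha$, which need not be an integer, (1) holds.

The set $I'$ in Lemma 5.2 shows that the logarithm of the partition function is at least $\lambda N(1+\psi^*-o(1))$. By (11), any distribution within relative entropy $o(\lambda N)$ of the hard-core measure therefore has $K(I)\le1-\psi^*+o(1)$. This replaces Lemma 5.2. In Lemma 6.1, take $g_0$ to be $2^{-k}\ln\lambda$ times the number of occupied vertices of the cell, or $-\infty$ if two of them are adjacent. The rest is unchanged, and the conclusion of Theorem 1.1 holds for the occupied set.

Thus, in high dimension, there is long-range order for all small $\lambda\ge(e+\epsilon)/(2d)$. Hadas and Peled [11] proved it for $\lambda>C\ln d/d$. The constant $e$ is best possible, by the uniqueness theorem of Weitz [19].
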